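# SHARP MOMENT CONDITIONS FOR STRONG POINTWISE CONSISTENCY OF SEMI-RECURSIVE REGRESSION ESTIMATES WITH LIGHT-TAILED KERNELS AND MONOTONE BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Devroye–Wagner regression estimate in $\mathbb R^d$ with bandwidths $h_n\downarrow0$, $\sum h_n^d=\infty$, and a kernel comparable to a nonincreasing radial profile $H$. For compactly supported $H$, Walk (2001) proved strong consistency at $P_X$-almost every point under $E|Y|\ln^+|Y|<\infty$. We show that $E|Y|\ln^+\ln^+\ln^+|Y|<\infty$ suffices, for every distribution of $X$, whenever $H(r)=O(r^{-p})$ for some $p>d$. For each continuous profile of this kind, including the Epanechnikov and Gaussian profiles, the triple logarithm is optimal over the above class of bandwidths. A sharp moment function is also found for discontinuous profiles with the same decay. A first moment suffices for all these bandwidth sequences if and only if the kernel is of window type.

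*Key words and phrases:* Nonparametric regression, semi-recursive kernel estimate, strong pointwise consistency, moment conditions, weighted strong laws, John–Nirenberg inequality.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $E|Y|<\infty$. Write $\mu$ for the distribution of $X$ and $m(x):=E(Y\mid X=x)$ for the regression function. The phrase "mod $\mu$" means "for $\mu$-almost every $x$". We write $I$ for indicator functions and $S(x,r)$ for the closed Euclidean ball with centre $x$ and radius $r$. Iterated logarithms are denoted by $L_1(y):=\ln(e+y)$ and $L_{i+1}:=L_1\circ L_i$.

Estimates $m_n$ are *strongly pointwise consistent* if

$$m_n(x)\to m(x)\quad\text{a.s., mod }\mu. \tag{1.1}$$

They are *strongly universally pointwise consistent* if (1.1) holds whenever $E|Y|<\infty$. Our purpose is to find how much integrability of $Y$ is needed for (1.1), with $\mu$ unrestricted, in the case of the semi-recursive kernel estimate

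$$m_n(x):=\frac{\sum_{i=1}^nY_iK_i(x,X_i)}{\sum_{i=1}^nK_i(x,X_i)},\qquad K_i(x,t):=K\Big(\frac{x-t}{h_i}\Big), \tag{1.2}$$

where $0/0:=0$. A sequence of positive bandwidths is called *admissible* if it is nonincreasing, $h_n\to0$ and $\sum h_n^d=\infty$. Throughout the paper $K$ is a Borel function with

$$\alpha H(\|\xi\|)\le K(\xi)\le\beta H(\|\xi\|),\qquad \xi\in\mathbb R^d, \tag{1.3}$$

where $0<\alpha\le\beta<\infty$ and the *profile* $H:[0,\infty)\to[0,1]$ is nonincreasing, with $H(0)=1$, $H(+0)>0$ and $r^dH(r)\to0$ as $r\to\infty$. The profile is *light-tailed* if

$$H(r)=O(r^{-p})\quad(r\to\infty)\quad\text{for some }p>d. \tag{1.4}$$

The kernel is of *window type* if its positive values are bounded away from zero. It then lies between two positive multiples of the indicator of an open or closed ball.

The estimate (1.2) goes back to Devroye and Wagner (1980). Krzyżak and Pawlak (1984) and Greblicki and Pawlak (1987) obtained (1.1) under $E|Y|^{1+\delta}<\infty$, $\delta>0$. The latter paper also admits non-monotone bandwidths, which we do not consider. Convergence in $L^2(\mu)$ was studied by Györfi, Kohler and Walk (1998).

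The closest earlier result, and the best published one known to us, is Theorem 2.1 of Walk (2001). For admissible bandwidths it gives (1.1) under $E|Y|<\infty$ if $K$ is comparable to the indicator of a closed ball, and under $E|Y|\ln^+|Y|<\infty$ if $H$ has compact support. It does not decide whether the logarithm is needed, and it does not cover the Gaussian kernel.

The same question has been studied for other estimates. Kozek, Leslie and Schuster (1998) treated the Nadaraya–Watson window estimate under additional assumptions on $Y$ or on $\mu$. Strong universal pointwise consistency was proved by Algoet and Györfi (1999) for certain modified local averaging estimates, and by Walk (2008) for nearest neighbour estimates.

We show that for all light-tailed profiles the logarithm in Walk's condition can be replaced by a triple logarithm (Theorem 2.1). If the profile is also continuous, no smaller order works for all admissible bandwidths (Theorem 2.2). Both statements are special cases of results on an explicit function $\psi_H$, which is sharp for every light-tailed profile. In particular, the first part of Walk's theorem extends to no kernel in (1.3) that is not of window type (Corollary 2.1). A first moment is nevertheless enough for bandwidths $cn^{-\gamma}$, $0<\gamma\le1/d$, when (1.4) holds with $p\gamma>1$ (Theorem 2.3).

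Section 2 contains the statements and Section 3 the proofs.

## 2. Results

The moment condition depends on which dyadic levels the profile visits. For $l\in\mathbb N=\{1,2,\dots\}$ put

$$J_l:=\{r\ge0:2^{-l}<H(r)\le2^{1-l}\},\qquad r_l:=1+\sup\{r:H(r)>2^{-l}\},\qquad v_l:=2^{-l}r_l^d,$$

and let $\mathcal L:=\{l:J_l\neq\emptyset\}$. With $k(y):=\min\{k\in\mathbb N:k\ge2,\ 2^k\ge y\}$, define

$$\Psi(k):=\sum_{l\in\mathcal L,\ l<k}\min\{1,v_l\ln k\}\quad(k\ge2),\qquad \psi_H(y):=\Psi(k(y))\quad(y\ge0). \tag{2.1}$$

The function $\psi_H$ is nondecreasing, and it is positive because $1\in\mathcal L$. It is bounded exactly when $\mathcal L$ is finite, that is, when $K$ is of window type.

**THEOREM 2.1.** *Let $K$ satisfy (1.3) and let $(h_n)$ be admissible. Then (1.1) holds for every distribution of $(X,Y)$ with*

$$E|Y|\psi_H(|Y|)<\infty. \tag{2.2}$$

*In particular, (1.1) holds in each of the following cases:*

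a) *$H$ is light-tailed and $E|Y|L_3(|Y|)<\infty$;*

b) *$K$ is Lebesgue integrable and $E|Y|L_2(|Y|)<\infty$;*

c) *$E|Y|L_1(|Y|)<\infty$.*

For kernels of window type, (2.2) reduces to $E|Y|<\infty$. Thus the theorem contains both parts of Theorem 2.1 of Walk (2001).

We turn to the converse. A *moment factor* is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$. The counterexamples satisfy

$$Y\ge0,\qquad EY\psi(Y)<\infty,\qquad \limsup_n m_n(x)=\infty\quad\text{a.s., mod }\mu. \tag{2.3}$$

**THEOREM 2.2.** *Let $K$ satisfy (1.3) and not be of window type.*

a) *If $H$ is light-tailed, there are an admissible sequence $(h_n)$ and a compactly supported $\mu$ with the following property. For every moment factor with $\psi(y)=o(\psi_H(y))$ as $y\to\infty$, some pair $(X,Y)$ with $P_X=\mu$ satisfies (2.3).*

b) *If $H$ is continuous and $\psi$ is a moment factor with $\liminf_{y\to\infty}\psi(y)/L_3(y)=0$, then (2.3) holds for some admissible $(h_n)$ and some $(X,Y)$.*

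c) *Without further assumptions on $H$, (2.3) holds with $\psi=1$ for some admissible $(h_n)$ and some $(X,Y)$.*

The two theorems together give the following characterizations.

**COROLLARY 2.1.** *Let $K$ satisfy (1.3).*

a) *Let $H$ be continuous and light-tailed, and let $\psi$ be a moment factor. The condition $E|Y|\psi(|Y|)<\infty$ implies (1.1) for all admissible bandwidth sequences if and only if $\liminf_{y\to\infty}\psi(y)/\ln\ln\ln y>0$.*

b) *The estimate (1.2) is strongly universally pointwise consistent for all admissible bandwidth sequences if and only if $K$ is of window type.*

*Remark 2.1.* Corollary 2.1a) applies to the triangular, Epanechnikov, biweight, Gaussian and Laplace kernels. Discontinuous profiles can give intermediate orders. For example, if $H$ has compact support and its positive values are exactly $1$ and $2^{-2^i}$, $i\in\mathbb N$, then $\psi_H$ has the order of $L_4$. For profiles that are not light-tailed we do not claim that (2.2) is optimal.

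The last theorem gives two situations in which the counterexamples cannot occur. Its second part is elementary and is included to show which designs cause the difficulty.

**THEOREM 2.3.** *Let $K$ satisfy (1.3), let $(h_n)$ be admissible and let $E|Y|<\infty$. Then (1.1) holds under either of the following assumptions:*

a) *$h_n\le c(i/n)^\gamma h_i$ for all $i\le n$ and some $c,\gamma>0$, and (1.4) holds with $p\gamma>1$;*

b) *$K$ is Lebesgue integrable and $\mu$ has no singular continuous part.*

*Remark 2.2.* By a), the Epanechnikov and Gaussian estimates with $h_n=cn^{-\gamma}$, $0<\gamma\le1/d$, are strongly universally pointwise consistent. Optimality of the triple logarithm therefore concerns the class of all admissible bandwidth sequences, not each of its members.

## 3. Proofs

Lemma 3.1 reduces consistency to the convergence of a series, by a truncation of the kind used for weighted averages by Jamison, Orey and Pruitt (1965). Lemmas 3.2 and 3.3 give two bounds for the contribution of one level of the kernel to that series. The first combines the cones of Stone (1977) with Walk's (2001) use of monotone bandwidths. The second is the source of the triple logarithm. Its proof uses the stopping argument of John and Nirenberg (1961) and the well-known one-third shift of dyadic grids. Lemma 3.4 contains the construction for Theorem 2.2.

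Multiplying $K$ by a constant, we assume $\beta=1$, so that $K\le1$. Fix $\rho\in(0,1]$ with $H(\rho)>0$ and put $b:=\alpha H(\rho)$. Let

$$\Delta_n(x):=\int K_n(x,t)\,\mu(dt),\qquad D_n(x):=1+\sum_{i=1}^n\Delta_i(x).$$

Then

$$b\,\mu(S(x,\rho h_n))\le\Delta_n(x)\le1. \tag{3.1}$$

Unless stated otherwise, $C$ denotes constants depending only on $d$, $\alpha$ and $H$.

We need two known facts (Devroye (1981), proof of Lemma 2.2; Greblicki, Krzyżak and Pawlak (1984), Lemma 1):

$$\liminf_{h\to0}h^{-d}\mu(S(x,h))>0\quad\text{mod }\mu, \tag{3.2}$$

$$\frac1{\Delta_n(x)}\int K_n(x,t)f(t)\,\mu(dt)\to f(x)\quad\text{mod }\mu,\qquad f\in L^1(\mu). \tag{3.3}$$

For completeness we recall why (3.3) holds at each Lebesgue point of $f$ with respect to $\mu$ at which (3.2) holds. The superlevel sets of $H(\|x-\cdot\|/h_n)$ are balls centred at $x$. Hence, given $\varepsilon>0$, the integral of $K_n(x,\cdot)|f-f(x)|$ over a sufficiently small ball $S(x,\delta)$ is at most $\varepsilon\Delta_n(x)/\alpha$. The integral over the complement is $O(H(\delta/h_n))=o(h_n^d)=o(\Delta_n(x))$.

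**LEMMA 3.1.** *Let $(h_n)$ be admissible and $E|Y|<\infty$. For $\mu$-almost every $x$ we have $D_n(x)\to\infty$ and*

$$\frac1{D_n(x)}\sum_{i=1}^nK_i(x,X_i)\to1\quad\text{a.s.} \tag{3.4}$$

*Moreover, $m_n(x)\to m(x)$ a.s. for $\mu$-almost every $x$ at which*

$$\Sigma(x):=\sum_nE\min\Big\{1,\frac{Y^2K_n(x,X)^2}{D_n(x)^2}\Big\}<\infty.$$

PROOF. Put $f_L(x):=E(|Y|I_{\{|Y|>L\}}\mid X=x)$ for $L\in\mathbb N$. For almost every $x$, (3.2) holds, (3.3) holds for $m$ and for all $f_L$, and $f_L(x)\to0$ as $L\to\infty$. Fix such an $x$. Then $D_n=D_n(x)\to\infty$ by (3.1) and (3.2).

Let $\zeta_n:=Y_nK_n(x,X_n)$ and $\zeta_n':=\zeta_nI_{\{|\zeta_n|\le D_n\}}$. As soon as $D_n\ge L$,

$$|E\zeta_n-E\zeta_n'|\le\int K_n(x,t)f_L(t)\,\mu(dt).$$

Thus $E\zeta_n'/\Delta_n(x)\to m(x)$, and the Toeplitz lemma gives $D_n^{-1}\sum_{i\le n}E\zeta_i'\to m(x)$. Furthermore,

$$\Sigma(x)=\sum_nP(\zeta_n\ne\zeta_n')+\sum_nE(\zeta_n')^2/D_n^2.$$

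If this is finite, the Borel–Cantelli lemma, Kolmogorov's convergence criterion and Kronecker's lemma give $D_n^{-1}\sum_{i\le n}\zeta_i\to m(x)$ a.s.

For $Y=1$ we have $\Sigma(x)\le\sum\Delta_n/D_n^2\le\sum(1/D_{n-1}-1/D_n)\le1$. This proves (3.4), and the last assertion follows by division. □

We shall use the following observation three times. To bound a series $\sum_n\mu(F_n)$, it suffices to bound $\sum_{i\le n}\mu(F_i)$ for those $n$ for which $F_n\neq\emptyset$.

**LEMMA 3.2.** *Let $(h_n)$ be nonincreasing. For $t\in\mathbb R^d$, $w>0$ and $D\ge1$,*

$$\sum_n\mu\{x:H(\|x-t\|/h_n)>w,\ D_n(x)\le D\}\le CD/w.$$

PROOF. Cover $\mathbb R^d$ by finitely many closed cones with vertex $t$, in each of which any two directions form an angle of at most $\pi/3$. Their number depends only on $d$. Points $x,z$ of the same cone satisfy $\|x-z\|\le\max\{\|x-t\|,\|z-t\|\}$.

Let $F_n$ be the intersection of the $n$th set in the lemma with a fixed cone. If $x\in F_n$, $i\le n$ and $z\in F_i$, then

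$$\frac{\|x-z\|}{h_i}\le\max\Big\{\frac{\|x-t\|}{h_n},\frac{\|z-t\|}{h_i}\Big\},$$

so that $K_i(x,z)\ge\alpha w$. Therefore $\alpha w\sum_{i\le n}\mu(F_i)\le D_n(x)\le D$. Now sum over the cones. □

The next lemma removes the factor $1/w$ outside a set of exponentially small measure. It is essential that this set does not depend on $t$.

**LEMMA 3.3.** *Let $(h_n)$ be nonincreasing. For $r\ge1$, $D\ge1$ and $q\in\mathbb N$ there is a Borel set $\mathcal N$ with $\mu(\mathcal N)\le2^de^{-q}$ such that, for all $t\in\mathbb R^d$,*

$$\sum_n\mu\{x\in S(t,rh_n)\setminus\mathcal N:D_n(x)\le D\}\le Cqr^dD.$$

PROOF. The sets $U_n:=\{x:D_n(x)\le D\}$ decrease, and

$$\sum_nI_{U_n}\Delta_n\le D. \tag{3.5}$$

For $\sigma\in\{0,1/3\}^d$ and $k\in\mathbb Z$, the cubes $2^{-k}([0,1)^d+z+(-1)^k\sigma)$, $z\in\mathbb Z^d$, partition $\mathbb R^d$. For fixed $\sigma$ these partitions refine one another as $k$ increases. In each coordinate the two possible sets of endpoints are at distance $2^{-k}/3$. Hence every ball of diameter less than $2^{-k}/3$ lies in a single cube of side $2^{-k}$ for some $\sigma$.

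Let $\mathcal P_n^\sigma$ be the partition with shift $\sigma$ whose side length lies in $(12rh_n,24rh_n]$, and let $Q_n^\sigma(x)$ be its cube containing $x$. These partitions are nested in $n$, and

$$\text{for all }x,n\text{ there is }\sigma\text{ with }S(x,2rh_n)\subset Q_n^\sigma(x). \tag{3.6}$$

Define

$$a_n^\sigma(x):=\mu(Q_n^\sigma(x)\cap U_n),\qquad G^\sigma:=\sum_nI_{U_n}a_n^\sigma.$$

We fix $\sigma$, omit it from the notation, and show that $G$ has an exponential tail.

Split $Q\in\mathcal P_n$ into $M:=\lceil24r\sqrt d/\rho\rceil^d$ cubes $Q'$ of diameter at most $\rho h_n$. By the Cauchy–Schwarz inequality and (3.1),

$$\int_QI_{U_n}a_n\,d\mu=\mu(Q\cap U_n)^2\le M\sum_{Q'}\mu(Q'\cap U_n)^2\le\frac Mb\int_QI_{U_n}\Delta_n\,d\mu.$$

A union $V$ of cubes of $\mathcal P_n$ is also a union of cubes of $\mathcal P_i$ for each $i\ge n$. With $\Gamma:=MD/b$, (3.5) therefore gives

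$$\int_V\sum_{i\ge n}I_{U_i}a_i\,d\mu\le\Gamma\mu(V\cap U_n). \tag{3.7}$$

For $s\ge0$ let $V_n:=\{\sum_{i<n}a_i\le s<\sum_{i\le n}a_i\}$. These sets are disjoint, and $V_n$ is a union of cubes of $\mathcal P_n$. Outside $\bigcup V_n$ we have $G\le s$. On $V_n$ we have $(G-s)^+\le\sum_{i\ge n}I_{U_i}a_i$, and on $V_n\cap U_n$ we have $G>s$. So (3.7) yields

$$\int(G-s)^+d\mu\le\Gamma\sum_n\mu(V_n\cap U_n)\le\Gamma\mu\{G>s\}.$$

By Markov's inequality, $\mu\{G>s+e\Gamma\}\le e^{-1}\mu\{G>s\}$. Iteration gives $\mu\{G>qe\Gamma\}\le e^{-q}$.

Put $\mathcal N:=\bigcup_\sigma\{G^\sigma>qe\Gamma\}$ and $F_n:=(S(t,rh_n)\cap U_n)\setminus\mathcal N$. If $x\in F_n$ and $i\le n$, then $x\in U_i$ and $F_i\subset S(x,2rh_i)\cap U_i$. By (3.6),

$$\sum_{i\le n}\mu(F_i)\le\sum_\sigma G^\sigma(x)\le2^dqe\Gamma\le Cqr^dD.\qquad\square$$

For $u\in\mathbb N$ let $\Lambda(u)$ be the number of $l\le u$ in $\mathcal L$. Let $\mathcal L^*$ be the set of $l$ for which $J_l$ has an interior point, and let $g(u)$ be the number of $l\le u$ in $\mathcal L^*$. The nonempty sets $J_l$ are consecutive intervals partitioning the interval $\{H>0\}$, so two successive ones cannot both be singletons. Thus

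$$(\Lambda(u)-1)/2\le g(u)\le\Lambda(u)\le u. \tag{3.8}$$

Finally put

$$B(u):=2^{4^u},\qquad y(u):=B(u)^{4B(u)^2}.$$

**LEMMA 3.4.** *Let $\mathcal L$ be infinite and let $\mathcal U\subset\mathbb N$ be infinite. There are an admissible sequence $(h_n)$ and a compactly supported $\mu$ with the following property. Whenever a moment factor $\psi$ satisfies*

$$\psi(y(u))/g(u)\to0\qquad(u\to\infty,\ u\in\mathcal U), \tag{3.9}$$

*some pair $(X,Y)$ with $P_X=\mu$ satisfies (2.3).*

PROOF. There are five steps. The function $\psi$ enters only in the fourth.

*Step 1: a finite sequence of weights.* Fix $u$ with $g=g(u)\ge1$, and write $B=B(u)$. List the elements $l\le u$ of $\mathcal L^*$ in decreasing order, repeating each $l$ exactly $2^l$ times. Call the list $l_1\ge\dots\ge l_q$, and put

$$w_i:=2^{-l_i},\qquad\pi_0:=1,\qquad\pi_i:=w_1\cdots w_i,\qquad\pi:=\pi_q.$$

Then $w_i\le1/2$ and

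$$\sum_{i=1}^qw_i=g,\qquad\sum_{j\le i}w_j^2\le\sum_{l\ge l_i}2^{-l}=2w_i. \tag{3.10}$$

Also $\log_2(1/\pi)\le u2^{u+1}\le4^u$ and $\pi\le2^{-q}\le1/g$. With $M:=\lceil1/(\pi g)\rceil$ it follows that

$$\pi\ge\frac1B,\qquad M\le B,\qquad1\le M\pi g\le2,\qquad\sum_{i=1}^q\frac{w_i}{\pi_{i-1}}\le\frac1{\pi_{q-1}}\le\frac B2. \tag{3.11}$$

*Step 2: the bandwidths and the design.* We divide the time indices $n$ into successive *blocks* $\nu=1,2,\dots$. Block $\nu$ has a parameter $u_\nu\in\mathcal U$, and within this block the notation of Step 1 refers to $u_\nu$. The block consists of $M$ *rounds* followed by a *pause*, and each round consists of $q$ *stages*. With $T_a:=B^{3a^2}$, stage $i$ of round $a$ contains $T_aw_i/\pi_{i-1}$ indices; this is a positive integer. We attach to this stage the level $l_i$ and a random binary digit that equals $1$ with probability $w_i$. All digits are independent.

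Number the stages of all blocks consecutively by $s=1,2,\dots$, and write $\tau_s$, $l(s)$ and $\omega_s$ for the length, level and digit of stage $s$. For each $l\in\mathcal L^*$ fix $R_l>0$ and $\theta_l\in(0,1/2)$ with

$$[(1-\theta_l)R_l,(1+\theta_l)R_l]\subset J_l.$$

During stage $s$ the bandwidth has a constant value $\eta_s$. Put $\delta_s:=R_{l(s)}\eta_s$. Take $\eta_1=1$, and for $s\ge2$ take $\eta_s>0$ so small that

$$\eta_s\le\frac{\eta_{s-1}}2,\qquad\delta_s\le\frac{\theta_{l(s-1)}\delta_{s-1}}2,\qquad\tau_sH\Big(\frac{\delta_{s-1}}{2\eta_s}\Big)\le2^{-s}. \tag{3.12}$$

During a pause the preceding bandwidth $\eta$ is retained for $\lceil\eta^{-d}\rceil$ further indices. This makes $(h_n)$ admissible.

The parameter $u_\nu$ is chosen after the earlier blocks have been constructed. It exceeds their parameters and is so large that:

- $g\ge1$ and $B\ge\nu$;
- the earlier blocks contain at most $B-2$ time indices;
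- every configuration of the digits of the earlier blocks has probability at least $1/B$.

Let $\mu$ be the distribution of $X:=(\sum_s\delta_s\omega_s,0,\dots,0)$. By (3.12), $\sum_{s'>s}\delta_{s'}\le\theta_{l(s)}\delta_s$. Two digit sequences that first differ at $s$ therefore give points whose distance lies between $(1-\theta_{l(s)})\delta_s$ and $(1+\theta_{l(s)})\delta_s$. In particular, the support of $\mu$ is compact and its points have unique digits. For $x,t$ in the support and $n$ in stage $s$,

$$\begin{aligned}
\alpha2^{-l(s)}\le K_n(x,t)&\le2^{1-l(s)}&&\text{if their digits first differ at }s,\\
K_n(x,t)&\le2^{-s}/\tau_s&&\text{if their digits differ before }s.
\end{aligned} \tag{3.13}$$

*Step 3: a bound for $D_n$.* Fix round $a$ of some block. Let $W(x)$ be the set of points of the support that share with $x$ all digits preceding this round, and put $z(x):=T_a\mu(W(x))$. Every digit configuration of a single round has probability at least $\pi\ge1/B$. Hence $\mu(W(x))\ge B^{-a}$.

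Let $N$ be the number of time indices preceding the round. By (3.11), round $a'$ of the block has length at most $BT_{a'}/2$. Since $T_0=1$, induction gives $N+2\le BT_{a-1}$. Consequently, for all $i$,

$$z(x)w_i\ge B^{3a^2-a-1}\ge B^{1+3(a-1)^2}\ge N+2. \tag{3.14}$$

Say that $x$ has *type $i$* in the round if its digits in this round begin with $i-1$ ones followed by a zero. We claim that

$$D_n(x)\le8z(x)w_i\quad\text{if }x\text{ has type }i\text{ and }n\text{ lies in stage }i\text{ of the round}. \tag{3.15}$$

The indices before the round contribute at most $N$ to $D_n(x)-1$. Points that differ from $x$ before the current stage contribute at most $\sum_s2^{-s}=1$ in total, by (3.13).

Consider the remaining points during a stage $j<i$ of the round. Those that agree with $x$ also in the current digit have mass $\mu(W(x))\pi_{j-1}w_j$ and kernel weight at most $1$. The others have mass at most $\mu(W(x))\pi_{j-1}$ and kernel weight at most $2w_j$. Multiplying by the length of the stage, we get a contribution of at most $3z(x)w_j^2$. During stage $i$ the remaining points have mass $\mu(W(x))\pi_{i-1}$ and contribute at most $z(x)w_i$. Altogether,

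$$D_n(x)\le N+2+3z(x)\sum_{j<i}w_j^2+z(x)w_i,$$

and (3.15) follows from (3.10) and (3.14).

*Step 4: the response.* By (3.9) there are blocks $\nu_1<\nu_2<\dots$ with

$$\psi(y(u_{\nu_A}))/g(u_{\nu_A})\le2^{-A},\qquad A=1,2,\dots.$$

Call these blocks and their rounds *active*. Let $V$ be uniform on $[0,1]$ and independent of $X$. For a round $\mathcal R$ of block $\nu_A$, with the function $z\ge1$ of Step 3, set

$$Y_{\mathcal R}:=A\,z(X)\,I_{\{\text{all digits of }X\text{ in }\mathcal R\text{ equal }1\}}\,I_{\{V\le1/z(X)\}}.$$

Then $EY_{\mathcal R}=A\pi$. Since $A\le\nu_A\le B$ and $M\le B$, we also have $Y_{\mathcal R}\le BT_M\le y(u_{\nu_A})$. By (3.11), $M\pi\le2/g$, and hence

$$\sum_{\mathcal R\text{ active}}EY_{\mathcal R}\psi(Y_{\mathcal R})\le\sum_A2A\,2^{-A}<\infty.$$

A nonzero $Y_{\mathcal R}$ is at least $1$, so almost surely only finitely many are nonzero. Thus $Y:=\max_{\mathcal R}Y_{\mathcal R}$ is well defined and $EY\psi(Y)<\infty$. We realize the sample by independent copies $(X_n,V_n)$ of $(X,V)$.

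*Step 5: divergence.* Fix $x$ in the support. Suppose that $x$ has type $i$ in a round $\mathcal R$ of block $\nu_A$. For $n$ in stage $i$ of $\mathcal R$ define

$$\mathcal E_n:=\{X_n\in W(x),\ \text{all digits of }X_n\text{ in }\mathcal R\text{ equal }1,\ V_n\le1/z(x)\}.$$

For indices $n$ not obtained in this way, put $\mathcal E_n:=\emptyset$. These events are independent. On $\mathcal E_n$ we have $z(X_n)=z(x)$, and the digits of $X_n$ and $x$ first differ at the current stage. By (3.13) and (3.15),

$$Y_nK_n(x,X_n)\ge\alpha Az(x)w_i\ge\frac{\alpha A}8D_n(x)\quad\text{on }\mathcal E_n. \tag{3.16}$$

Each $n$ in stage $i$ of $\mathcal R$ has $P(\mathcal E_n)=\mu(W(x))\pi/z(x)=\pi/T_a$. Therefore

$$Z_{\mathcal R}(x):=\sum_{n\in\mathcal R}P(\mathcal E_n)=\frac{\pi w_i}{\pi_{i-1}}\le1$$

if $x$ has type $i$, and $Z_{\mathcal R}(x)=0$ if all digits of $x$ in $\mathcal R$ equal $1$. The function $Z_{\mathcal R}$ depends only on the digits of round $\mathcal R$, so these functions are independent under $\mu$. Moreover,

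$$\int Z_{\mathcal R}\,d\mu=\sum_{i=1}^q\pi_{i-1}(1-w_i)\frac{\pi w_i}{\pi_{i-1}}\ge\frac{\pi g}2.$$

By (3.11), these means add up to at least $1/2$ in every active block. A series of independent $[0,1]$-valued variables diverges almost surely if the series of their means diverges. Hence $\sum_nP(\mathcal E_n)=\infty$ mod $\mu$.

For such $x$, the second Borel–Cantelli lemma shows that almost surely infinitely many $\mathcal E_n$ occur. Since blocks are finite, $A\to\infty$ along these indices. Now $Y\ge0$, (3.16) and (3.4) give (2.3). □

PROOF OF THEOREM 2.1. We show that $\Sigma<\infty$ mod $\mu$ and apply Lemma 3.1.

*Step 1: the exceptional set.* Fix $\lambda\ge3$. For $j,l\in\mathbb N$ apply Lemma 3.3 with $D=2^j$, $r=r_l$ and $q=\lceil\lambda\ln(j+l)\rceil$. The union $\mathcal N_\lambda$ of the resulting sets satisfies

$$\mu(\mathcal N_\lambda)\le2^d\sum_{k\ge2}k^{1-\lambda}\to0\qquad(\lambda\to\infty). \tag{3.17}$$

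Put

$$N_{j,l}(t):=\sum_n\mu\{x\notin\mathcal N_\lambda:\|x-t\|/h_n\in J_l,\ 2^{j-1}\le D_n(x)<2^j\}.$$

This vanishes for $l\notin\mathcal L$. With $k=j+l$, Lemma 3.2 bounds it by $C2^k$, and Lemma 3.3 bounds it by $C\lambda2^kv_l\ln k$. Hence

$$\sum_{j+l=k}N_{j,l}(t)\le C\lambda2^k\Psi(k),\qquad t\in\mathbb R^d,\ k\ge2. \tag{3.18}$$

*Step 2: summation.* Every pair $(n,x)$ with $x\notin\mathcal N_\lambda$ and $K_n(x,t)>0$ is counted in exactly one $N_{j,l}(t)$, and then $K_n(x,t)/D_n(x)\le2^{2-j-l}$. So for $y\ge0$,

$$\int_{\mathcal N_\lambda^c}\sum_n\min\Big\{1,\frac{y^2K_n(x,t)^2}{D_n(x)^2}\Big\}\mu(dx)\le\sum_{k\ge2}\min\{1,16y^24^{-k}\}\sum_{j+l=k}N_{j,l}(t). \tag{3.19}$$

Let $k_0:=k(y)$, so that $y\le2^{k_0}\le4+2y$. For $k\le k_0$ we have $\Psi(k)\le\Psi(k_0)$. Since $\ln(k_0+i)\le(1+i)\ln k_0$ and $\Psi\ge\Psi(2)>0$, we also have

$$\Psi(k_0+i)\le(1+i)\Psi(k_0)+i\le C(1+i)\Psi(k_0).$$

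By (3.18), the right side of (3.19) is therefore at most

$$C\lambda2^{k_0}\Psi(k_0)\Big(1+\sum_{i\ge1}(1+i)2^{-i}\Big)\le C\lambda(1+y)\psi_H(y).$$

Substitute $(t,y)=(X,|Y|)$ and take expectations. By (2.2), $\int_{\mathcal N_\lambda^c}\Sigma\,d\mu<\infty$. In view of (3.17), $\Sigma<\infty$ mod $\mu$, which proves (1.1).

*Step 3: the special cases.* Part c) follows from $\Psi(k)\le k$.

If $K$ is integrable, then

$$\sum_lv_l\le C+C\sum_l2^{-l}\operatorname{vol}\{\xi:H(\|\xi\|)>2^{-l}\}\le C+C\int H(\|\xi\|)\,d\xi<\infty.$$

Thus $\Psi(k)\le C\ln k$, which gives b).

Under (1.4) we have $r_l\le C2^{l/p}$, and so $v_l\le C2^{-\varepsilon l}$ with $\varepsilon:=1-d/p>0$. Splitting the sum in (2.1) at $u$ gives

$$\Psi(k)\le\Lambda(u)+C2^{-\varepsilon u}\ln k,\qquad u\in\mathbb N. \tag{3.20}$$

The choice $u=\lceil\varepsilon^{-1}\log_2(1+\ln k)\rceil$ yields $\psi_H\le CL_3$, and a) follows. □

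PROOF OF THEOREM 2.2. The set $\mathcal L$ is infinite, so $g(u)\to\infty$ by (3.8). In each part we verify (3.9) for a suitable $\mathcal U$.

a) Fix an integer $\kappa\ge2/\varepsilon$, with $\varepsilon$ as in (3.20). We have $k(y(u))=4^{u+1}B(u)^2$, whence $\ln k(y(u))\le4^{u+1}$. Applying (3.20) with $\kappa u$ in place of $u$ gives

$$\psi_H(y(u))\le\Lambda(\kappa u)+C.$$

The set $\mathcal U:=\{u:\Lambda(\kappa u)\le2\kappa\Lambda(u)\}$ is infinite. Otherwise there would be $u_0$ with $\Lambda(\kappa^iu_0)\ge(2\kappa)^i$ for all $i$, contradicting $\Lambda(u)\le u$. By (3.8), $\psi_H(y(u))=O(g(u))$ along $\mathcal U$. So (3.9) holds for every $\psi=o(\psi_H)$. The set $\mathcal U$ does not depend on $\psi$, and hence neither do $(h_n)$ and $\mu$.

b) By continuity every $J_l$ has an interior point, so $g(u)=u$. Take $y_i\to\infty$ with $y_i\ge y(1)$ and $\psi(y_i)/L_3(y_i)\to0$. Define $u_i$ by $y(u_i)\le y_i<y(u_i+1)$. Since $L_3(y(u+1))\le Cu$,

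$$\frac{\psi(y(u_i))}{g(u_i)}\le C\frac{\psi(y_i)}{L_3(y_i)}\to0.$$

Take $\mathcal U:=\{u_i:i\in\mathbb N\}$.

c) For $\psi=1$, (3.9) holds with $\mathcal U=\mathbb N$. □

PROOF OF THEOREM 2.3. Again it suffices to show $\Sigma<\infty$ mod $\mu$.

a) Here constants may also depend on $c$ and $\gamma$. For $r,D\ge1$ put

$$F_n:=\{x\in S(t,rh_n):D_n(x)\le D\},\qquad a:=\lceil(2cr/\rho)^{1/\gamma}\rceil.$$

Let $x\in F_n$, $a\le i\le n$ and $i':=\lfloor i/a\rfloor$. Then $2rh_i\le2rca^{-\gamma}h_{i'}\le\rho h_{i'}$. Thus $F_i\subset S(x,\rho h_{i'})$, and $\mu(F_i)\le\Delta_{i'}(x)/b$ by (3.1). Each value of $i'$ occurs at most $a$ times, so

$$\sum_{i\le n}\mu(F_i)\le a+aD/b\le Cr^{1/\gamma}D.$$

Define $N_{j,l}(t)$ as before, but with an empty exceptional set. We obtain

$$\sum_{j+l=k}N_{j,l}(t)\le C2^k\sum_l2^{-l}r_l^{1/\gamma}\le C2^k,$$

because $r_l\le C2^{l/p}$ and $p\gamma>1$. The right side of (3.19) is now at most $C(1+y)$. Hence $\int\Sigma\,d\mu\le C(1+E|Y|)<\infty$.

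b) We use $\int_0^\infty\min\{1,z^2/s^2\}\,ds=2z$ for $z\ge0$. At an atom $x$ we have $D_n(x)\ge n\alpha\mu(\{x\})$, and therefore $\Sigma(x)\le2E|Y|/(\alpha\mu(\{x\}))$.

Next put $s_n:=\sum_{i\le n}h_i^d$ and $G_\delta:=\{x:D_n(x)\ge\delta s_n\text{ for all }n\}$. By (3.1) and (3.2), the sets $G_\delta$ increase to a set of full $\mu$-measure as $\delta\downarrow0$. A change of variables gives

$$\int_{G_\delta}\Sigma(x)\,dx\le E\int\sum_nh_n^d\min\Big\{1,\frac{Y^2K(\xi)^2}{\delta^2s_n^2}\Big\}d\xi\le\frac2\delta E|Y|\int K(\xi)\,d\xi<\infty.$$

So $\Sigma$ is also finite almost everywhere with respect to the absolutely continuous part of $\mu$. □
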